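\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\def\RR{\mathbb{R}}
\def\ee{\varepsilon}
\def\BB{\mathcal{B}_S}
\def\FF{\mathcal{F}^{k,\omega}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\coker}{coker}

\title{On the sharp stability of persistent entropy and its smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known stability bound for persistent entropy degenerates as the number of bars grows. In this paper, we prove a bound for every Wasserstein distance that does not involve the number of bars, and we find the exact modulus of continuity when that number is limited. We then determine the modulus of continuity, up to constants, on every smoothness class $C^{k,\omega}$ of filter functions on $[0,1]^d$. Persistent entropy is stable on such a class if and only if $k>d$, or $k=d$ and $\omega(r)\log(1/r)\to0$ as $r\to0$.
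\end{abstract}

\section{Introduction}

Topological data analysis describes a dataset by filtering a space and recording, in a persistence barcode, the lifetimes of its homology classes. For statistical purposes, the barcode is often reduced to one number. A common choice is persistent entropy \cite{CGGJK,RCMP}, the Shannon entropy of the normalized bar lengths. Such a summary is reliable only if it changes little when the data are perturbed.

After the continuity result in \cite{AGR}, a quantitative stability theorem was proved by Atienza, Gonzalez-Diaz and Soriano-Trigueros \cite{AGS}. Both its hypothesis and its conclusion depend on the number of bars. For the bottleneck distance, it applies only to perturbations smaller than the average bar length, so a large number of very short bars makes it inapplicable. The same restriction appears in later work on entropy curves \cite{CL} and on Floer barcodes \cite{Gong}. On the negative side, persistent entropy is not Lipschitz for the $1$-Wasserstein distance \cite{FA}. We know of no improvement of the bound in \cite{AGS}.

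For probability vectors, much more is known. The optimal continuity bound in total variation is due to Zhang \cite{Zhang} and Audenaert \cite{Aud}. The minimizer of entropy in a total variation ball is described in \cite{HY,HD}, and one-sided bounds depending on only one of the vectors are given in \cite{Shi}. However, for $p>1$, barcodes that are close in the $p$-Wasserstein distance may have length distributions that are far apart in total variation.

Our first objective is to remove the number of bars from the stability theorem. Theorem~\ref{thm:main} bounds the loss of entropy in terms of the fraction of the total length that the perturbation is able to erase. It needs no smallness hypothesis and allows infinitely many bars. For barcodes with at most $n$ bars, it also gives the best possible bound for every $n$ and $p$, which is strictly smaller than that of \cite{AGS}.

Our second objective is to decide which filter functions have stable entropy when nothing is assumed about their barcodes. Theorem~\ref{thm:smooth} gives matching upper and lower bounds on every class $C^{k,\omega}([0,1]^d)$. For H\"older smoothness $\sigma>d$, a uniform perturbation of size $\ee$ changes the entropy by $\ee^{1-d/\sigma}\log(1/\ee)$ in the worst case. The exact threshold for stability is the Dini--Lipschitz condition on the derivatives of order $d$. The closest earlier results are the bounds on the number of long bars in \cite{CEHM,BPPPSS}. We use the polynomial approximation and Mayer--Vietoris method of \cite{BPPPSS}, which builds on \cite{Yom}. Bounds on the number of long bars alone do not reach the threshold (Example~\ref{ex:rates}).

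Section 2 fixes the notation and states the results that we quote. Section 3 treats arbitrary barcodes and Section 4 treats smooth filter functions. Some remaining questions are collected in Section 5.

\section{Background}

Homology is taken over a fixed field, and logarithms are natural.

\begin{notation}
Let $\BB$ be the set of \emph{summable barcodes}: finite or countable multisets $A$ of bounded intervals (bars) whose total length $L_a$ satisfies $0<L_a<\infty$. The number of bars is $n_a\le\infty$. Their lengths, padded with zeros, form a sequence $\ell^a$ with $\ell^a_1\ge\ell^a_2\ge\cdots$. Given also $B\in\BB$, put $L_{\max}=\max\{L_a,L_b\}$. We write $\eta(x)=-x\log x$ and $h(x)=\eta(x)+\eta(1-x)$.
\end{notation}

\begin{definition}[persistent entropy]
For $A\in\BB$, set $E(A)=\sum_i\eta(\ell^a_i/L_a)\in[0,\infty]$.
\end{definition}

\begin{definition}[Wasserstein and bottleneck distances]
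A matching is a bijection between two barcodes to which intervals of length zero may have been added. Matching $[x,y)$ with $[x',y')$ costs $\max\{|x-x'|,|y-y'|\}$. For $1\le p\le\infty$, the distance $d_p(A,B)$ is the infimum over all matchings of the $p$-norm of the costs.
\end{definition}

The result to be improved is the following.

\begin{theorem}[{\cite[Theorem 3.12]{AGS}}]\label{thm:old}
Let $A,B\in\BB$ each have a finite number, at least two, of bars. Let $n_p\ge\max\{n_a,n_b\}$ be the size of an optimal matching and let $r_p=2n_p^{1-1/p}d_p(A,B)/L_{\max}$. If $r_p\le\frac14$, then
\[
|E(A)-E(B)|\le 2r_p\log\frac{n_a+n_b}{2r_p}.
\]
\end{theorem}

A continuous function $f$ on a compact polyhedron has a sublevel set barcode in each degree $q$, with finitely many bars longer than any $\delta>0$. We fix $q$, discard the unbounded bars and call the result $A_f$. The stability theorem of persistent homology \cite{CEH,CSGO} gives
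\begin{equation}\label{eq:stab}
d_\infty(A_f,A_g)\le\|f-g\|_\infty .
\end{equation}

A persistence module is of \emph{finite type} if it is a finite sum of interval modules $[x,y)$ with $x\in\RR$ and $y\le\infty$. These are the finitely presented modules, so they are closed under kernels, cokernels and extensions. For a barcode or module $V$ with bar lengths $\ell_i\le\infty$, put
\[
N_V(\delta)=\#\{i:\ell_i>\delta\},\qquad
\Theta_V(\delta)=\sum_i\min\{\ell_i,\delta\}=\int_0^\delta N_V(s)\,ds .
\]
Note that $\Theta_V(c\delta)\le c\,\Theta_V(\delta)$ for $c\ge1$. Section 4 uses three known facts.
\begin{itemize}
\item[(F1)] If $U\to V\to W$ is an exact sequence of modules of finite type, then $N_V(2\delta)\le N_U(\delta)+N_W(\delta)$ \cite[Theorem 3.1 and Remark 3.2]{BPPPSS}.
\item[(F2)] The sublevel set homology of a polynomial on a box in $\RR^d$ is of finite type. Its number of bars is bounded in terms of $d$ and the degree of the polynomial \cite[Sections 1.7 and 4]{BPPPSS}. Each sublevel set can be triangulated compatibly with any finite family of boxes \cite[Chapter 9]{BCR}.
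\item[(F3)] If $m\ge1$ and a smooth function $u$ satisfies $|u^{(m)}|\ge1$ on an interval, then $\{|u|\le\delta\}$ has measure at most $C_m\delta^{1/m}$ \cite[Section 2]{CCW}.
\end{itemize}

\section{Sharp stability of persistent entropy}

In this section, we compare two barcodes through the share of the total length carried by their longest bars. We first bound how much this share can grow, and then turn that bound into a statement about entropy.

\subsection{Preliminary lemmas}

Throughout, $A,B\in\BB$ and $1\le p\le\infty$. Put
\[
P_i=\ell^a_i/L_a,\qquad P'_i=\ell^b_i/L_b,\qquad \alpha_j=\sum_{i\le j}P_i,\qquad\beta_j=\sum_{i\le j}P'_i .
\]
The first lemma is a form of \cite[Lemma 3.6]{AGS}.

\begin{lemma}\label{lem:sort}
$\|\ell^a-\ell^b\|_p\le2d_p(A,B)$.
\end{lemma}
\begin{proof}
The lengths of two matched bars differ by at most twice their cost. Rearranging two nonnegative null sequences in decreasing order does not increase the $p$-norm of their difference.
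\end{proof}

The next quantity replaces the relative error $r_p$.

\begin{definition}[removable fraction]
For $\rho\ge0$, call $u=(u_i)_{i\ge2}$ \emph{admissible} if $0\le u_i\le\ell^a_i$ and $\|u\|_p\le\rho$. Define
\[
t_p(A,\rho)=\frac1{L_a}\sup\Big\{\sum_{i\ge2}u_i:\ u\text{ is admissible}\Big\}.
\]
\end{definition}

Clearly $t_p(A,\rho)\le1-P_1$ and $t_\infty(A,\rho)=\sum_{i\ge2}\min\{P_i,\rho/L_a\}$.

\begin{lemma}\label{lem:partial}
Let $\rho\ge2d_p(A,B)$ and $j\ge1$. Then:
\begin{itemize}
\item[(i)] $\beta_j-\alpha_j\le t_p(A,\rho)$;
\item[(ii)] if $n_a\le n$ and $2\le n<\infty$, then $\beta_j-\alpha_j\le(n-1)^{1-1/p}\rho/L_{\max}$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $t=t_p(A,\rho)$ and consider
\[
G=\sum_{i\le j}(\ell^b_i-\ell^a_i)=\beta_jL_b-\alpha_jL_a,\qquad
D=\sum_{i>j}(\ell^a_i-\ell^b_i)=(1-\alpha_j)L_a-(1-\beta_j)L_b .
\]
Expanding gives
\[
L_a(\beta_j-\alpha_j)=(1-\beta_j)G+\beta_jD,\qquad L_b(\beta_j-\alpha_j)=(1-\alpha_j)G+\alpha_jD .
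\]
Hence $\beta_j-\alpha_j\le\max\{G,D\}/L_{\max}$. By Lemma~\ref{lem:sort} and H\"older's inequality, $G\le j^{1-1/p}\rho$. The sequence $u_i=(\ell^a_i-\ell^b_i)_+$ is admissible, so $D\le L_at$.

Under the hypothesis of (ii), H\"older's inequality gives $L_at\le(n-1)^{1-1/p}\rho$. This proves (ii) for $j<n$. For $j\ge n$ we have $\alpha_j=1$ and there is nothing to prove.

For (i), let $z$ be $\ell^a$ with its first $j$ entries replaced by zero. If $\|z\|_p\le\rho$, then $z$ is admissible and $\beta_j-\alpha_j\le1-\alpha_j\le t$. Suppose that $\|z\|_p>\rho$ and put $\tau=j^{-1/p}\rho$. Since $G\le j\tau$, it suffices to find an admissible $u$ with sum at least $j\tau$. If $\ell^a_{j+1}\ge\tau$, take $u_2=\dots=u_{j+1}=\tau$ and all other entries zero. Otherwise $p<\infty$, and the admissible sequence $u=\rho z/\|z\|_p$ has entries at most $\tau$. Then $\sum u_i\ge\rho^p/\tau^{p-1}=j\tau$.
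\end{proof}

\begin{definition}[tail entropy]
For $0\le t\le1-P_1$, let $w_i$ be the length of $[1-\alpha_i,1-\alpha_{i-1}]\cap[0,t]$, where $\alpha_0=0$. Define
\[
\Gamma_A(t)=\eta(1-t)+\sum_i\eta(w_i).
\]
\end{definition}

In other words, $w$ collects mass $t$ from $P$, starting with the shortest bars. We have $w_1=0$, $w_i\le P_i$ and $\sum_{i>j}w_i=\min\{t,1-\alpha_j\}$. We will use the identity
\begin{equation}\label{eq:psi}
\psi(x):=x+\eta(x)=\int_0^1\min\{x,s\}\,\frac{ds}s\qquad(0\le x\le1).
\end{equation}
The following lemma is the majorization argument of \cite{HY,HD}. We include its proof to cover infinite sequences.

\begin{lemma}\label{lem:major}
If $0\le t\le1-P_1$ and $\beta_j\le\alpha_j+t$ for all $j$, then $E(A)\le E(B)+\Gamma_A(t)$.
\end{lemma}
\begin{proof}
Let $P^*_1=P_1+t$ and $P^*_i=P_i-w_i$ for $i\ge2$. The $j$-th partial sum of the probability vector $P^*$ is $\min\{\alpha_j+t,1\}\ge\beta_j$. Given $s>0$, let $j$ be the number of entries of $P'$ larger than $s$. Then
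\[
\sum_i(P'_i-s)_+=\beta_j-js\le\sum_i(P^*_i-s)_+ .
\]
Equivalently, $\sum\min\{P'_i,s\}\ge\sum\min\{P^*_i,s\}$, so $E(B)\ge\sum\eta(P^*_i)$ by \eqref{eq:psi}. Since $\eta$ is concave and vanishes at $0$ and $1$, we have $\eta(P_i)\le\eta(P^*_i)+\eta(w_i)$ for $i\ge2$, and $\eta(P_1)-\eta(P_1+t)\le\eta(1-t)$. Adding these inequalities finishes the proof.
\end{proof}

\subsection{Stability results for $\BB$}

We can now prove the first main result. The bounds are one-sided, and exchanging $A$ and $B$ gives the other side.

\begin{theorem}[sharp stability of persistent entropy]\label{thm:main}
Let $A,B\in\BB$ and $1\le p\le\infty$.
\begin{itemize}
\item[(a)] For every $\rho\ge2d_p(A,B)$,
\[
E(A)\le E(B)+\Gamma_A\big(t_p(A,\rho)\big).
\]
For every $A$, equality holds when $B$ consists of a longest bar of $A$.
\item[(b)] If $n_a\le n$ and $2\le n<\infty$, then, whatever $n_b$ is,
\[
E(A)-E(B)\le h(T)+T\log(n-1),\qquad
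T=\min\Big\{\frac{2(n-1)^{1-1/p}d_p(A,B)}{L_{\max}},\,1-\frac1n\Big\}.
\]
If also $n_b\le n$, the same bound holds for $|E(A)-E(B)|$. It is attained by such a pair for every $n$, $p$ and $T\in[0,1-1/n]$.
\end{itemize}
\end{theorem}
\begin{proof}
The inequality in (a) follows from Lemmas~\ref{lem:partial}(i) and~\ref{lem:major}. If $B$ is a longest bar of $A$, then $(\ell^a_i)_{i\ge2}$ is admissible by Lemma~\ref{lem:sort}. Thus $t_p(A,\rho)=1-P_1$, while $\Gamma_A(1-P_1)=E(A)$ and $E(B)=0$.

For (b), take $\rho=2d_p(A,B)$ and let $t$ be the smaller of the two bounds in Lemma~\ref{lem:partial}. Since $t\le1-P_1\le1-1/n$, we have $t\le T$. The vector $w$ has at most $n-1$ nonzero entries, so $\Gamma_A(t)\le h(t)+t\log(n-1)$ by concavity. The right-hand side increases on $[0,1-1/n]$, and Lemma~\ref{lem:major} gives the bound.

Finally, let $A$ have one bar of length $1-T$ and $n-1$ bars of length $T/(n-1)$, and let $B$ be the first of these bars. Matching the others with their midpoints gives $2d_p(A,B)\le(n-1)^{1/p-1}T$, and Lemma~\ref{lem:sort} shows that this is an equality. Moreover, $L_{\max}=1$ and $E(A)-E(B)=h(T)+T\log(n-1)$.
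\end{proof}

\begin{remark}[comparison with Theorem~\ref{thm:old}]
Take $n=\max\{n_a,n_b\}$, so that $T\le r_p$. If $0<r_p\le\frac14$, then
\[
h(T)+T\log(n-1)\le r_p\log\frac{e(n-1)}{r_p}<r_p\log\frac{(n+1)^2}{4r_p^2}\le2r_p\log\frac{n_a+n_b}{2r_p}.
\]
So part (b) is strictly stronger, by a factor of at least $2-o(1)$ as $r_p\to0$ or $n\to\infty$. Since it is attained, any further gain must use more than $n$, $d_p$ and $L_{\max}$, as part (a) does.
\end{remark}

\begin{example}
Let $0<\theta<1\le p<\infty$ and suppose that $M=\sum_{i\ge2}P_i^\theta$ is finite. Put $t=t_p(A,\rho)$. H\"older's inequality, and the fact that the Shannon entropy of $w/t$ is at most its R\'enyi entropy of order $\theta$, give
\[
t\le M^{\frac{p-1}{p-\theta}}\Big(\frac{\rho}{L_a}\Big)^{\frac{p(1-\theta)}{p-\theta}},\qquad
\Gamma_A(t)\le h(t)+\frac t{1-\theta}\log\frac M{t^\theta}.
\]
Thus a bound on $M$ can take the place of a bound on the number of bars.
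\end{example}

For the bottleneck distance, part (a) has a convenient integral form.

\begin{corollary}\label{cor:int}
If $A,B\in\BB$, $\rho>0$ and $\rho\ge2d_\infty(A,B)$, then
\[
E(A)\le E(B)+\frac1{L_a}\int_0^{L_a}\Theta_A(\min\{\delta,\rho\})\,\frac{d\delta}\delta .
\]
\end{corollary}
\begin{proof}
Put $\tau=\min\{\rho/L_a,1\}$, $m_i=\min\{P_i,\tau\}$ and $t=t_\infty(A,\rho)$. Then $\sum_{i\ge2}w_i=t=\sum_{i\ge2}m_i$. For each $i$, either $m_i=\tau$ or $w_i\le m_i<\tau$. In both cases, concavity gives $\psi(w_i)-\psi(m_i)\le\psi'(\tau)(w_i-m_i)$. Summing over $i\ge2$ and using $\eta(1-t)\le t$, we obtain $\Gamma_A(t)\le\sum\psi(w_i)\le\sum\psi(m_i)$. By \eqref{eq:psi}, the last sum is the error term in the statement.
\end{proof}

\section{Stability for smooth filter functions}

We now look for conditions on the filter function that make the error term of Corollary~\ref{cor:int} small. The idea is to cut the domain into cubes on each of which the function oscillates at essentially one scale. The contributions of the different scales are then weighted by volumes whose sum is at most one.

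\subsection{Smoothness classes}

Let $X=[0,1]^d$ and fix the homological degree $q\in\{0,\dots,d-1\}$. Let $k\ge0$ be an integer. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$.

\begin{definition}[smoothness class]
$\FF$ is the set of $f\in C^k(X)$ such that, for all $x,y\in X$ and all unit vectors $v$,
\[
|\partial_v^jf(x)|\le1\quad(1\le j\le k),\qquad|\partial^k_vf(x)-\partial^k_vf(y)|\le\omega(|x-y|).
\]
Put $\varphi(r)=r^k\omega(r)$ and $\lambda(r)=r^{k-d}\omega(r)$. For $0<\ee\le1$, define
\[
\Lambda(\ee)=\sup\{\lambda(r)\log(e/r):\ 0<r\le1,\ \varphi(r)\le\ee\}.
\]
\end{definition}

Concavity gives $\varphi(2r)\le2^{k+1}\varphi(r)$, and $\omega(r)\ge r$ on $[0,1]$. If $k<d$, then $\lambda\ge1$ on $(0,1]$ and $\Lambda=\infty$. If $k\ge d$, then $\lambda$ is nondecreasing and tends to $0$ at $0$.

From now on, $C$ denotes a constant that depends only on $d$ and $k$ and may change between occurrences. By polarization, bounds on all the derivatives $\partial^j_v$ give the same bounds, up to $C$, on mixed derivatives of order $j$.

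\subsection{Gluing lemmas}

We need a version of (F1) for $\Theta$. Related inequalities for $p$-norms of barcodes appear in \cite{ST}.

\begin{lemma}\label{lem:sub}
If $U\to V\to W$ is an exact sequence of modules of finite type, then $\Theta_V\le\Theta_U+\Theta_W$.
\end{lemma}
\begin{proof}
Let $V_\infty$ denote $V_t$ for large $t$. Checking one bar at a time,
\[
\Theta_V(\delta)=\int_\RR\dim\coker(V_{t-\delta}\to V_t)\,dt
=\int_\RR\dim\ker(V_t\to V_{t+\delta})\,dt+\delta\dim V_\infty .
\]
Cokernels are right exact, so the first expression is subadditive in short exact sequences and does not increase on passing to a quotient. The second does not increase on passing to a submodule. Now $V$ is an extension of a submodule of $W$ by a quotient of $U$.
\end{proof}

Let $f$ be a polynomial and $R$ a closed axis-parallel cube of dimension at most $d$. We write $N(R;\delta)$ and $\Theta(R;\delta)$ for the functions $N$ and $\Theta$ of the \emph{bounded} bars of $f|_R$ in \emph{all} degrees. We put $\osc R=\max_Rf-\min_Rf$. A cube counts as one of its own faces.

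A \emph{dyadic partition} of $R$ is a finite family of closed cubes obtained from $R$ by repeatedly replacing a cube with its children of half the side. It is \emph{balanced} if the sides of any two intersecting cubes differ by a factor of at most $2$.

Part (a) of the next lemma is the type of estimate used in \cite{BPPPSS}. Part (b) is needed to sum over cubes whose oscillation is much smaller than $\delta$.

\begin{lemma}\label{lem:glue}
Let $\mathcal Q$ be a dyadic partition of $R$. In the following, $F$ ranges over the faces of $Q$.
\begin{itemize}
\item[(a)] $N(R;C\delta)\le C\sum_{Q\in\mathcal Q}\big(1+\max_FN(F;\delta)\big)$.
\item[(b)] If $\mathcal Q$ is balanced, then $\Theta(R;\delta)\le C\sum_{Q\in\mathcal Q}\big(\min\{\osc Q,\delta\}+\max_F\Theta(F;\delta)\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $K$ be the nerve of $\mathcal Q$. Its simplices are the nonempty sets $I\subseteq\mathcal Q$ with $Q_I=\bigcap_{Q\in I}Q\ne\emptyset$. For such a set, $|I|\le2^d$ and $Q_I$ is a face of a smallest cube of $I$. A cube meets at most $3^d$ cubes of $\mathcal Q$ that are at least as large, so it is a smallest cube of at most $C$ simplices.

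Put $R_t=R\cap\{f\le t\}$ and $K_t=\{I:Q_I\cap R_t\neq\emptyset\}$. Consider the persistence modules
\[
V_t=H_*(R_t),\qquad W_t=H_*(K_t),\qquad V^I_t=\widetilde H_*(Q_I\cap R_t),
\]
where the reduced homology of the empty set is taken to be zero. The bars of $V^I$ are the bounded bars of $f|_{Q_I}$.

By (F2), the sets $Q\cap R_t$ are subcomplexes of a triangulation of $R_t$. Hence the Mayer--Vietoris double complex of singular chains $\bigoplus_IC_*(Q_I\cap R_t)$ has total homology $V_t$, naturally in $t$. The augmentations map it onto the simplicial chain complex of $K_t$. Filtering the kernel by $|I|$ gives successive quotients with homology $\bigoplus_{|I|=m}V^I$, for $1\le m\le2^d$. Applying (F1) and Lemma~\ref{lem:sub} to the resulting long exact sequences, at most $2^d$ times, yields
\begin{align}
N(R;2^{2^d}\delta)&\le N_W(\delta)+\sum_{I\in K}N(Q_I;\delta),\notag\\
\delta+\Theta(R;\delta)&\le\Theta_W(\delta)+\sum_{I\in K}\Theta(Q_I;\delta).\label{eq:mv}
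\end{align}
The term $\delta$ on the left comes from the unbounded bar of $V$. Since $W$ has at most as many bars as $K$ has simplices, (a) follows. Taking $t$ large also shows that $\dim H_*(K)=\dim H_*(R)=1$.

Suppose that $\mathcal Q$ is balanced, so that each cube belongs to at most $C$ simplices. Let $K'$ be the full subcomplex on the cubes with $\osc Q\le\delta$, and put $K'_t=K'\cap K_t$. The number $m$ of simplices outside $K'$ is at most $C\,\#\{Q:\osc Q>\delta\}$. The module $H_*(K_t,K'_t)$ has at most $m$ bars, and $H_*(K'_t)$ has $\dim H_*(K')\le1+m$ unbounded bars.

The number of bounded bars of the latter module that are alive at time $t$ is
\[
b(t)=\dim\ker\big(H_*(K'_t)\to H_*(K')\big).
\]
Let $K''_t$ be the full subcomplex of $K'$ on the cubes with $\max_Qf>t$. A simplex with a vertex $Q\subseteq R_t$ lies in $K_t$, so $K'=K'_t\cup K''_t$. By the Mayer--Vietoris sequence, $b(t)\le\dim H_*(K'_t\cap K''_t)$. Every vertex $Q$ of this intersection satisfies $\min_Qf\le t<\max_Qf$, and the dimension is at most $C$ times the number of vertices. Therefore the bounded bars have total length $\int b(t)\,dt\le C\sum_{\osc Q\le\delta}\osc Q$.

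Applying Lemma~\ref{lem:sub} to the pair $(K_t,K'_t)$, we obtain
\[
\Theta_W(\delta)\le(1+2m)\delta+C\sum_{\osc Q\le\delta}\osc Q\le\delta+C\sum_Q\min\{\osc Q,\delta\}.
\]
Together with \eqref{eq:mv}, this proves (b).
\end{proof}

\subsection{Short bars of smooth functions}

In this subsection, $k\ge d$ and $\gamma=1/(2k)$. The scales $r,s,u$ belong to $\{1,\frac12,\frac14,\dots\}$. Put
\[
\mu(r,s)=\begin{cases}\lambda(s)\,(s/r)^\gamma&\text{if }s\le r,\\ \lambda(r)&\text{if }s\ge r.\end{cases}
\]

\begin{definition}[flat point]
A point $x\in X$ is \emph{$r$-flat} for $f$ if $|\partial^j_vf(x)|\le(d+1)r^{-j}\varphi(r)$ for all unit vectors $v$ and all $1\le j\le k$.
\end{definition}

An $r$-flat point is also $2r$-flat, and every point is $1$-flat when $f\in\FF$.

\begin{lemma}\label{lem:local}
Let $f\in\FF$ be a polynomial. Let $Q\subseteq X$ be a dyadic cube of side $r$ that contains no $r$-flat point and on which
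\begin{equation}\label{eq:jet}
|\partial^j_vf|\le Cr^{-j}\varphi(r)\qquad(|v|=1,\ 1\le j\le k).
\end{equation}
Then, for every face $F$ of $Q$ and every scale $s$,
\[
\min\{\osc Q,\varphi(s)\}+\Theta(F;\varphi(s))\le Cr^d\mu(r,s).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a general count.} On a cube of side $s$, the function $f$ is within $C\varphi(s)$ of a Taylor polynomial of degree at most $k$. By \eqref{eq:stab} and (F2), each face of that cube has at most $C$ bars longer than $2C\varphi(s)$. Let $R\subseteq X$ be a cube of side $u\ge s$ and of any dimension. Lemma~\ref{lem:glue}(a), applied to its uniform partition of side $s$, gives
\begin{equation}\label{eq:count}
N(R;C\varphi(s))\le C(u/s)^{\dim R}.
\end{equation}

\emph{Step 2: singular subcubes.} Call a dyadic subcube of $Q$ \emph{singular} if each of $\partial_1f,\dots,\partial_df$ has a zero in it. We claim that there are at most $C(r/u)^{d-\gamma}$ singular subcubes of side $u$.

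Write $Q=x_0+r[0,1]^d$ and $G(y)=f(x_0+ry)/\varphi(r)$. At each point $y$ there are $v$ and $j$ with $|\partial^j_vG(y)|>d+1$. If $j<k$, this derivative is $C$-Lipschitz by \eqref{eq:jet}. If $j=k$, its oscillation on the unit cube is at most $\omega(\sqrt d\,r)/\omega(r)\le d$. So the unit cube can be divided into $C$ cubical pieces, on each of which $|\partial^j_vG|\ge1$ for some fixed $v$ and $j$.

If $k=1$, then $d=1$ and $G'$ has no zeros, so the claim holds. If $k\ge2$, then \eqref{eq:jet} shows that the rescaled singular subcubes of side $u$ lie in $Z=\{|\nabla G|\le Cu/r\}$. We may assume that $Cu/r<1$, since otherwise the claim is trivial. Then $Z$ misses the pieces with $j=1$. In a piece with $j\ge2$, apply (F3) to $\partial_vG$ on the lines parallel to $v$. By Fubini's theorem, the part of $Z$ in that piece has volume at most $C(u/r)^{1/(j-1)}\le C(u/r)^\gamma$. Dividing by $(u/r)^d$ proves the claim.

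\emph{Step 3: an improved count.} We show that, for $s\le r$ and every face $F$ of $Q$,
\begin{equation}\label{eq:better}
N(F;C\varphi(s))\le C(r/s)^{d-\gamma}.
\end{equation}
For proper faces this follows from \eqref{eq:count}. For $F=Q$, start with $Q$ and keep subdividing singular cubes of side larger than $s$. By Step 2, the resulting partition has at most $C(r/u)^{d-\gamma}$ cubes of side $u$.

On a cube of this partition with $u>s$, some $\partial_if$ has constant sign. Moving parallel to the $i$-th axis in the direction in which $f$ decreases deformation retracts every sublevel set onto its intersection with one fixed facet. So the cube has the same barcode as that facet. By \eqref{eq:count}, every face $R$ of a cube of side $u$ in the partition therefore satisfies $N(R;C\varphi(s))\le C(u/s)^{d-1}$. For $u=s$, this bound follows from \eqref{eq:count} directly. Lemma~\ref{lem:glue}(a) gives
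\[
N(Q;C\varphi(s))\le C\sum_{s\le u\le r}\Big(\frac ru\Big)^{d-\gamma}\Big(\frac us\Big)^{d-1}
=C\Big(\frac rs\Big)^{d-\gamma}\sum_{s\le u\le r}\Big(\frac su\Big)^{1-\gamma}.
\]
The last sum is geometric, and \eqref{eq:better} follows.

\emph{Step 4: integration.} Let $s\le r$. Integrating \eqref{eq:better} over the intervals $[C\varphi(u/2),C\varphi(u)]$ with $u\le s$, we get
\[
\Theta(F;\varphi(s))\le C\sum_{u\le s}\varphi(u)\Big(\frac ru\Big)^{d-\gamma}
=Cr^d\sum_{u\le s}\lambda(u)\Big(\frac ur\Big)^\gamma\le Cr^d\mu(r,s).
\]
Also $\varphi(s)=r^d\lambda(s)(s/r)^d\le r^d\mu(r,s)$. Now let $s>r$. By \eqref{eq:jet}, $\osc Q\le C\varphi(r)=Cr^d\lambda(r)$. No bounded bar is longer than $\osc Q$, so $\Theta(F;\varphi(s))\le C\,\Theta(F;\varphi(r))\le Cr^d\lambda(r)$.
\end{proof}

We now partition $X$ into cubes to which the lemma applies. Stopping rules based on the size of the derivatives are familiar from the work of Fefferman and Phong \cite{FP}. We denote the total length of $A_f$ by $L_f$.

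\begin{proposition}\label{prop:tail}
If $k\ge d$, $f\in\FF$ and $0<\ee\le1$, then $L_f\le C$ and
\[
\int_0^1\Theta_{A_f}(\min\{\delta,\ee\})\,\frac{d\delta}\delta\le C\Lambda(\ee).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the partition.} Assume first that $f$ is a polynomial, and fix $m\ge1$. Say that a dyadic cube $Q\subseteq X$ of side $r$ is \emph{split} if $r>2^{-m}$ and the concentric cube $3Q$ contains an $r$-flat point. The cube $X$ is split.

Suppose that $Q\ne X$ is split and that $Q'$ is a dyadic cube of the same side meeting $Q$. Then $3Q$ lies in the triple of the parent of $Q'$, so that parent is split. In particular, ancestors of split cubes are split, and the unsplit children of split cubes form a dyadic partition $\mathcal Q_m$.

This partition is balanced. Indeed, suppose that a member of side $r$ meets a member $Q''$ of side at least $4r$. The parent of the former is split and meets a dyadic cube $Q'\subset Q''$ of side $2r$. So the parent of $Q'$ is split, and hence so is $Q''$, a contradiction.

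Each $Q\in\mathcal Q_m$ of side $r$ is within distance $Cr$ of a $2r$-flat point. Taylor expansion of the derivatives of $f$ at that point gives \eqref{eq:jet} on $Q$. If $r>2^{-m}$, then $Q$ contains no $r$-flat point and Lemma~\ref{lem:local} applies.

The remaining cubes, at most $2^{md}$ in number, have oscillation at most $C\varphi(2^{-m})$. By (F2), their total contribution to the sum in Lemma~\ref{lem:glue}(b) is at most $C_f\lambda(2^{-m})$, where $C_f$ depends on the degree of $f$ but not on $m$. This tends to zero. The families $\{Q\in\mathcal Q_m:r_Q>2^{-m}\}$, where $r_Q$ is the side of $Q$, increase to a family $\mathcal W$ of cubes with disjoint interiors. Letting $m\to\infty$, we obtain, for every scale $s$,
\begin{equation}\label{eq:global}
\Theta_{A_f}(\varphi(s))\le\Theta(X;\varphi(s))\le C\sum_{Q\in\mathcal W}r_Q^d\,\mu(r_Q,s),
\qquad\sum_{Q\in\mathcal W}r_Q^d\le1 .
\end{equation}
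The family $\mathcal W$ does not depend on $s$.

\emph{Step 2: summing over scales.} The bars of $A_f$ have length at most $\sqrt d$, and $\mu\le1$. Hence $L_f\le\sqrt d\,\Theta_{A_f}(1)\le C$.

Put $s_j=2^{-j}$ and let $J\ge0$ be the least index with $\varphi(s_J)\le\ee$. Then $\ee\le2^{k+1}\varphi(s_J)$. Each interval $[\varphi(s_{j+1}),\varphi(s_j)]$ has measure at most $C$ with respect to $d\delta/\delta$, so \eqref{eq:global} gives
\[
\int_0^1\Theta_{A_f}(\min\{\delta,\ee\})\,\frac{d\delta}\delta
\le C\sum_{Q\in\mathcal W}r_Q^d\sum_{j\ge0}\mu\big(r_Q,s_{\max\{j,J\}}\big).
\]
Fix $Q$, write $r_Q=s_i$ and let $n=\max\{i,J\}$. In the inner sum, the terms with $j\le n$ are at most $\lambda(s_n)$, and those with $j>n$ are at most $2^{-\gamma(j-n)}\lambda(s_n)$. Since $\varphi(s_n)\le\ee$, the inner sum is at most $(n+C)\lambda(s_n)\le C\Lambda(\ee)$. As $\sum r_Q^d\le1$, the proposition holds for polynomials.

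\emph{Step 3: approximation.} For general $f\in\FF$, let $f_n$ be its tensor product Bernstein polynomials, which converge to $f$ uniformly. For a multi-index $\nu$ with $|\nu|\le k\le n$, the usual formula for their derivatives reads
\[
\partial^\nu f_n(x)=c_{n,\nu}\,\mathbb E\big[\partial^\nu f\big((S_x+U)/n\big)\big],\qquad0\le c_{n,\nu}\le1 .
\]
Here the $i$-th coordinate of $S_x$ is binomial with parameters $(n-\nu_i,x_i)$, that of $U$ is a sum of $\nu_i$ uniform variables on $[0,1]$, and all these variables are independent. Under the monotone coupling, $\mathbb E|S_x-S_y|\le dn|x-y|$. Jensen's inequality for $\omega$ then shows that $f_n/C\in\FF$. So both estimates hold for $f_n$, uniformly in $n$. By \eqref{eq:stab}, the $i$-th longest bar length of $A_{f_n}$ converges to that of $A_f$, for each $i$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Stability results for $\FF$}

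The second main result says that $\Lambda$ is the modulus of continuity of persistent entropy on $\FF$, up to constants.

\begin{theorem}[optimal stability for smooth functions]\label{thm:smooth}
There are constants $C,c>0$, depending only on $d$ and $k$, such that the following hold for every $\omega$ and every $0<\ee\le1$.
\begin{itemize}
\item[(a)] Suppose that $\Lambda(\ee)<\infty$. If $f,g\in\FF$ have $L_f,L_g>0$ and $\|f-g\|_\infty\le\ee$, then $A_f,A_g\in\BB$, their entropies are finite, and
\[
|E(A_f)-E(A_g)|\le\frac{C\,\Lambda(\ee)}{\min\{L_f,L_g\}} .
\]
\item[(b)] Consider the pairs $f,g\in\FF$ with finitely many bars, $L_f,L_g\ge c$ and $\|f-g\|_\infty\le\ee$. The supremum of $|E(A_f)-E(A_g)|$ over these pairs is at least $c\,\Lambda(\ee)$, also when $\Lambda(\ee)=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The hypothesis implies that $k\ge d$ and $\Lambda(1)<\infty$. By Proposition~\ref{prop:tail}, there is a constant $C'\ge2$ with $L_f,L_g\le C'$. Rescaling the variable by $C'$ gives
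\[
\int_0^{L_f}\Theta_{A_f}(\min\{\delta,C'\ee\})\,\frac{d\delta}\delta
\le C'\int_0^1\Theta_{A_f}(\min\{\delta,\ee\})\,\frac{d\delta}\delta\le C\Lambda(\ee).
\]
With $1$ in place of $\ee$, the left-hand side equals $L_f(E(A_f)+1)$ by \eqref{eq:psi}, so the entropy is finite. By \eqref{eq:stab}, Corollary~\ref{cor:int} applies with $\rho=C'\ee$ and yields $E(A_f)-E(A_g)\le C\Lambda(\ee)/L_f$. Now exchange $f$ and $g$.

(b) Let $S$ be a round $q$-sphere of radius $\frac14$ about the center of $X$. Let $\chi$ be a smooth function that decreases strictly from $1$ to $0$ on $[0,\frac1{64}]$ and vanishes afterwards. The function $-\chi(\operatorname{dist}(x,S)^2)$ is smooth and supported in the interior of $X$. Its sublevel sets at levels in $[-1,0)$ deformation retract onto $S$. By a \emph{well of depth $a$} in a cube we mean this function, rescaled to the cube and multiplied by $a$.

Take any real $r\in(0,1]$ with $\varphi(r)\le\ee$, and let $M=\lceil2/r\rceil\le3/r$. For a constant $0<\kappa\le1$, let $f$ be a well of depth $\kappa$ in $[0,\frac12]^d$. Divide $[\frac12,1]^d$ into $M^d$ equal cubes, and obtain $g$ from $f$ by adding a well of depth $\kappa\varphi(r)$ in each of them. Then $\|f-g\|_\infty\le\ee$.

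The derivatives of $g-f$ of order $j\le k+1$ are bounded by $C\kappa r^{k-j}\omega(r)$. Hence those of order at most $k$ are bounded by $C\kappa$, and those of order $k$ have increments at most
\[
C\kappa\,\omega(r)\min\{1,|x-y|/r\}\le C\kappa\,\omega(|x-y|).
\]
The same estimates hold for $f$, with $r=1$. So $f,g\in\FF$ for a small $\kappa$ depending only on $d$ and $k$.

For $q\ge1$, each well of depth $a$ gives one bar $[-a,0)$. For $q=0$ it gives two, except that one bar of the deepest well is unbounded. Thus $A_f$ is a single bar of length $\kappa$, and $A_g$ has in addition $m\ge M^d$ bars of length $\kappa\varphi(r)$. These carry a fraction $m\varphi(r)/(1+m\varphi(r))$ of $L_g$, and $m\varphi(r)\ge\lambda(r)$. Therefore
\[
E(A_g)-E(A_f)\ge\frac{m\varphi(r)}{1+m\varphi(r)}\log m\ge\frac{\lambda(r)}{1+\lambda(r)}\log\frac2r .
\]
If $k\ge d$, then $\lambda(r)\le1$ and the supremum over $r$ is at least $c\,\Lambda(\ee)$. If $k<d$, then $\lambda(r)\ge1$ and the right-hand side tends to infinity as $r\to0$.
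\end{proof}

Say that persistent entropy is \emph{stable on $\FF$} if, for every $L>0$, the map $f\mapsto E(A_f)$ is defined, finite and uniformly continuous on $\{f\in\FF:L_f\ge L\}$ for the uniform norm. A lower bound on $L_f$ cannot be avoided, because entropy is scale invariant.

\begin{corollary}[smoothness threshold]
In each degree $0\le q\le d-1$, persistent entropy is stable on $\FF$ if and only if
\[
k>d,\qquad\text{or}\qquad k=d\ \text{ and }\ \lim_{r\to0}\omega(r)\log(1/r)=0 .
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:smooth}, stability is equivalent to $\Lambda(\ee)\to0$ as $\ee\to0$. This holds exactly when $r^{k-d}\omega(r)\log(e/r)\to0$ as $r\to0$.
\end{proof}

\begin{example}\label{ex:rates}
The table gives the order of $\Lambda(\ee)$ as $\ee\to0$. H\"older smoothness $\sigma$ means that $\omega(r)=r^{\sigma-k}$ with $k<\sigma\le k+1$. Logarithmic smoothness $\beta$ means that $k=d$ and $\omega(r)$ is comparable to $\log^{-\beta}(e/r)$ on $(0,1]$.
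\begin{center}
\begin{tabular}{|l|c|}
\hline
Class&Largest change of entropy\\
\hline\hline
H\"older, $\sigma>d$&$\ee^{1-d/\sigma}\log(1/\ee)$\\
logarithmic, $\beta>1$&$\log^{1-\beta}(1/\ee)$\\
logarithmic, $\beta=1$&$1$\\
logarithmic, $0<\beta<1$; or H\"older, $\sigma\le d$&$\infty$\\
\hline
\end{tabular}
\end{center}
The upper bound in the first row already follows from Corollary~\ref{cor:int} and the count \eqref{eq:count}, which is of the type proved in \cite{BPPPSS}. Those in the next two rows do not. For $1<\beta\le2$, a barcode with $2^{jd}$ bars of length $\varphi(2^{-j})$ for every $j$ is summable and satisfies \eqref{eq:count} for $R=X$, yet its entropy is infinite. Inequality \eqref{eq:global} rules out such barcodes for functions in $\FF$.
\end{example}

\section{Conclusions and future work}

The stability of persistent entropy is governed by the part of a barcode that a perturbation can erase. This led to a bound that does not count bars, to the exact modulus of continuity for at most $n$ bars, and to the optimal modulus, up to constants, on every class $C^{k,\omega}$ of functions on a cube.

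We have not optimized the constants in Theorem~\ref{thm:smooth}, nor treated perturbations measured in integral norms. It would also be interesting to find the corresponding thresholds for the entropy summary functions of \cite{AGS}, and to decide when the entropy of a function sampled on a grid converges as the grid is refined.

\end{document}
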